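# The resolution limit for oracle inequalities in penalised projection estimation of Lévy densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional Lévy process is observed on a grid of step $\Delta$ up to time $T$, and its Lévy density is estimated in $L^2$ on a finite union of boxes away from the origin. We assume only a known bound for the characteristic triplet and for the Lévy density outside a small ball. We construct a penalised projection estimator whose oracle-type risk bound has a remainder of order $1/T$ and no discretisation term. The sieves may be arbitrary subspaces of a space of piecewise polynomials whose cells have sides at least a constant times $r=\{\Delta\log(e+T^2\Delta)\}^{1/2}$. For a fixed partition, this replaces the usual condition $T\Delta=O(1)$ by $\Delta\log T\to0$. On a cube, we show that $r$ is the exact order of the limit: if the sides are $o(r)$, there is a sieve of dimension at most two for which no estimator satisfies such a bound uniformly. As an application, the rate $T^{-2k/(2k+d)}$ is attainable over a Sobolev ball of order $k$ on the cube, with no smoothness required outside it, if and only if $\Delta\log T=O(T^{-2/(2k+d)})$.

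**Keywords:** Lévy density, discrete sampling, oracle inequality, model selection, resolution limit

**AMS Subject Classification:** 60G51, 62C20, 62G07, 62M05

## 1. Introduction

### 1.1. *Lévy processes*

When a process is recorded at discrete times, its jumps are seen only through increments, which also contain drift, Brownian motion and other jumps. The recorded jump sizes are therefore blurred. This paper determines how fine a family of models for the jump sizes may be before the blur prevents model selection with the accuracy available from a continuous record.

Let $X$ be a Lévy process in $\mathbb R^d$ with characteristic triplet $(b,\Sigma,F)$. Thus $Ee^{iu\cdot X_s}=e^{s\psi(u)}$, where

$$\psi(u)=ib\cdot u-\tfrac12u\cdot\Sigma u+\int\big(e^{iu\cdot x}-1-iu\cdot x\,\mathbf 1_{\{|x|\le1\}}\big)F(\mathrm dx);\tag{1}$$

see Sato (1999). We observe $X_\Delta,X_{2\Delta},\dots,X_T$ and estimate the density $f$ of $F$ on a compact set $\mathbb D$ that does not contain the origin.

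### 1.2. *Methodology*

In penalised projection estimation, one estimates the projection $\mathcal P_mf$ of $f$ onto each member of a family of finite-dimensional spaces $\mathbb S_m$, the sieves, and lets the data choose $m$ (Barron, Birgé and Massart 1999; Reynaud-Bouret 2003). The aim is a bound of the form

$$E\|f-\hat f\|^2\le K_1\inf_m\Big\{\|f-\mathcal P_mf\|^2+\frac{\text{complexity of }\mathbb S_m}{T}\Big\}+\frac{K_2}{T}.\tag{2}$$

Figueroa-López and Houdré (2006) proved such a bound when all jumps are observed. Our starting point is Theorem 3.3 of Ueltzhöfer and Klüppelberg (2011), which treats discrete observations under the condition $T\Delta=O(1)$. It concerns polynomial families of piecewise Lipschitz sieves, and its complexity term involves supremum norms and derivatives. Its proof uses Proposition 2.1 of Figueroa-López (2011), in which $f$ is Lipschitz on a neighbourhood of $\mathbb D$. We show in Section 4 that their estimator does need some additional hypothesis on $f$.

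We prove that the validity of (2) is governed by the length

$$r:=\sqrt{\Delta\log(e+T^2\Delta)}.\tag{3}$$

We assume a known bound for the triplet and for $f$ outside a small ball. We need no moments and no restriction on the activity index of the small jumps. The results are as follows.

* Suppose that the sieves lie in a space of piecewise polynomials with cell sides at least a large constant times $r$. Then (2) holds without any smoothness of $f$ and without a condition on $T\Delta$. The complexity is the dimension plus the usual weight of the model. The constant in front of the approximation error can be taken arbitrarily close to one when the cells are large compared with $r$ (Theorem 3.1 and Proposition 3.3).
* On a cube, if the cell sides are $o(r)$, then for some such sieve no estimator satisfies (2) uniformly (Theorem 3.5).
* If $T\Delta=O(1)$ and $f$ is Lipschitz on $\mathbb D$, then (2) holds for large $T$ with entirely arbitrary sieves (Corollary 3.4). This covers the regime of the earlier theorem.

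The logarithm in (3) comes from the boundary of $\mathbb D$. Brownian motion carries jumps from just outside $\mathbb D$ into $\mathbb D$, and their squared $L^2$ effect falls to order $1/T$ only at a depth of order $r$.

We are not aware of an earlier necessary sampling condition for (2), nor of a proof of (2) for general Lévy processes and sieves beyond $T\Delta=O(1)$. Figueroa-López (2009), Comte and Genon-Catalot (2009, 2011) and Duval and Mariucci (2021) obtain optimal rates under rapid sampling. For compound Poisson processes, Duval (2013) and Comte, Duval and Genon-Catalot (2014) relax the sampling condition by corrections based on convolution powers. Spectral estimators avoid the discretisation bias altogether; see Kappus and Reiß (2010), Kappus (2014), Kato and Kurisu (2020) and, in several dimensions, Steffen (2023). These papers assume moments and do not select among general sieves. The last two also require smoothness beyond the estimation set, so that the boundary effect does not arise. The scale $\sqrt\Delta$ appears in Kato and Kurisu (2020) as a lower bound imposed on the bandwidth.

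Several of our tools are borrowed. The pilot estimator is a minimum distance estimator in the spirit of Neumann and Reiß (2009). We correct it by one Newton step, using the linearisation that underlies Nickl and Reiß (2012) and Trabs (2015). The test functions come from a Galerkin inversion; compare Cohen, Hoffmann and Reiß (2004). The selection rule combines the influence function of Catoni (2012) with a min–max criterion as in Audibert and Catoni (2011) and Baraud, Birgé and Sart (2017). For i.i.d. samples, robust selection is known to relax supremum-norm conditions (Lerasle and Oliveira 2011; Birgé 2014), and leading constants close to one are familiar (Arlot and Lerasle 2016). The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Our contribution is the control of the sampling error in Lemma 2.2 and the matching limit (3).

Section 2 defines the estimator. Section 3 contains the risk bounds, the resolution limit and the application to Sobolev classes. Section 4 gives an example. The proofs are in the appendix.

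## 2. Penalised projection estimation

### 2.1. *The statistical problem*

Let $T=n\Delta\ge1$. The increments $Y_j:=X_{j\Delta}-X_{(j-1)\Delta}$, $j=1,\dots,n$, are i.i.d. with characteristic function $\phi=e^{\Delta\psi}$. We write $Y$ for an independent copy.

The domain $\mathbb D\not\ni0$ is a finite union of compact, non-degenerate, axis-parallel boxes $Q_i$ with disjoint interiors. Put

$$\varepsilon:=1\wedge\min_{x\in\mathbb D}|x|_\infty,\qquad\eta:=\frac{\varepsilon}{20(d+1)}.$$

For $R\ge1$, let $\mathcal C(R)$ be the class of triplets such that

$$|b|+\operatorname{tr}\Sigma+\int(|x|^2\wedge1)F(\mathrm dx)\le R\quad\text{and}\quad F\text{ has a density }f\le R\text{ on }\{|x|>\eta\}.\tag{4}$$

Every process considered by Ueltzhöfer and Klüppelberg (2011) belongs to some $\mathcal C(R)$. We take $R$ as known; Remark 1 discusses unknown $R$.

The norm and scalar product of $L^2(\mathbb R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Functions on $\mathbb D$ are extended by zero, and inside norms, scalar products and projections $f$ stands for $f\mathbf 1_{\mathbb D}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $R$ and $\mathbb D$ and may change from line to line.

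### 2.2. *Projection estimation*

Let $\{\mathbb S_m:m\in M\}$ be a finite or countable family of subspaces of a finite-dimensional space $\mathbb V\subset L^2(\mathbb D)$. Let $d_m:=\dim\mathbb S_m$, and let $(g_{m,i})_{i\le d_m}$ be an orthonormal basis of $\mathbb S_m$. The orthogonal projections onto $\mathbb S_m$ and $\mathbb V$ are $\mathcal P_m$ and $\mathcal P_{\mathbb V}$. Set

$$\tau:=6\sqrt{R\Delta},\qquad\ell:=6\sqrt R\,r.\tag{5}$$

Let $G$ be the $N(0,\tau^2I)$ density, and let $\gamma(u):=e^{-\tau^2|u|^2/2}$. Let $\mathbb D_\ell$ consist of those points of the boxes $Q_i$ that are at distance at least $\ell$ from the boundary of their box. With $Z$ standard normal in $\mathbb R^d$, define

$$\beta(\mathbb V):=\sup_{g\in\mathbb V,\ \|g\|=1}\Big\{\big(E\|g(\cdot+\tau Z)-g\|^2\big)^{1/2}+\|g\mathbf 1_{\mathbb D\setminus\mathbb D_\ell}\|\Big\}.\tag{6}$$

This number does not depend on the unknown triplet. It is small when the elements of $\mathbb V$ neither oscillate at scale $\tau$ nor concentrate within distance $\ell$ of the boundary.

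**Assumption 2.1** (resolvable sieves): *The tuning parameter $\rho$ satisfies $\beta(\mathbb V)+\ell\le\rho\le\rho_0$. Here $\rho_0\le1/8$ is a positive constant, fixed in the appendix, that depends only on $R$ and $\mathbb D$.*

We first replace each $g\in\mathbb V$ by a smooth test function. By Jensen's inequality, $\|G*(g\mathbf 1_{\mathbb D_\ell})-g\|\le\rho\|g\|$ on $\mathbb V$. Hence the operator $Sg:=\mathcal P_{\mathbb V}(G*(g\mathbf 1_{\mathbb D_\ell}))$ on $\mathbb V$ is within $\rho$ of the identity, and $\|S^{-1}\|\le2$. The function $w_g:=\mathbf 1_{\mathbb D_\ell}S^{-1}g$ therefore satisfies

$$\mathcal P_{\mathbb V}(G*w_g)=g,\qquad\|w_g\|\le2\|g\|,\qquad\|w_g-g\|\vee\|G*w_g-g\|\le4\rho\|g\|.\tag{7}$$

Next, split $\{1,\dots,n\}$ into $I_1,I_2,I_3$ with $|I_1|=|I_3|=\lceil\rho n\rceil$. Since $\sqrt\Delta\le\rho$, we have $\rho n\ge1$, and so $|I_2|\ge(1-4\rho)n$. Put

$$t=t(u):=\Delta|u|^2,\qquad p:=d+3,\qquad[\xi]_p:=\Big(\Delta^{d/2}\int|\xi(u)|^p\mathrm du\Big)^{1/p}.$$

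Let $\hat\phi$ be the empirical characteristic function of $(Y_j)_{j\in I_1}$. The *pilot* $\tilde\psi$ is the exponent of a triplet in $\mathcal C(R)$ for which $\tilde\phi:=e^{\Delta\tilde\psi}$ minimises

$$[(\hat\phi-\tilde\phi)e^{-t}]_p\tag{8}$$

up to $n^{-1/2}$. Since $L^p$ is separable, it can be chosen measurably from a fixed countable set.

Write $\check w(u):=(2\pi)^{-d}\int w(x)e^{-iu\cdot x}\mathrm dx$ and $\mathsf M[\xi]w(y):=\int\xi(u)\check w(u)e^{iu\cdot y}\mathrm du$. For $g\in\mathbb V$, set

$$H_g:=\mathsf M[\gamma/\tilde\phi]w_g,\qquad a_g:=\mathsf M[\gamma(\tilde\psi-\Delta^{-1})]w_g(0).\tag{9}$$

Both are real and linear in $g$. The *projection estimator* on $\mathbb S_m$ is

$$\hat f_m:=\sum_{i=1}^{d_m}\hat F(g_{m,i})g_{m,i},\qquad\hat F(g):=a_g+\frac1{|I_2|\Delta}\sum_{j\in I_2}H_g(Y_j).$$

Let $E_1$ denote expectation given $(Y_j)_{j\in I_1}$. The following lemma, proved in Appendix A.1, says that $\hat F(g)$ is almost as accurate as an average of $g$ over the unobserved jumps.

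**Lemma 2.2** (mean and second moment): *Let Assumption 2.1 hold and let the triplet belong to $\mathcal C(R)$. Define $f^\circ\in\mathbb V$ by $\langle f^\circ,g\rangle=a_g+\Delta^{-1}E_1H_g(Y)$ for $g\in\mathbb V$. Then*

$$E\|f^\circ-\mathcal P_{\mathbb V}f\|^2\le32\rho^2\|f-\mathcal P_{\mathbb V}f\|^2+\frac C{\rho^2T},\tag{10}$$

$$\Delta^{-1}E_1H_g(Y)^2\le\int_{\mathbb D}g^2f+C\rho\|g\|^2\qquad(g\in\mathbb V).\tag{11}$$

### 2.3. *Penalisation and model selection*

Choose weights $x_m\ge0$ with $\sum_me^{-x_m}\le1$, and set

$$\operatorname{pen}(m):=\frac{2x_m}{\rho^3T}.\tag{12}$$

With the odd function $\kappa(x):=\operatorname{sgn}(x)\log(1+|x|+x^2/2)$, define

$$\hat F^\kappa(g):=a_g+\frac1{\rho|I_3|\Delta}\sum_{j\in I_3}\kappa\big(\rho H_g(Y_j)\big),$$

$$\Gamma(m,m'):=\|\hat f_m\|^2-\|\hat f_{m'}\|^2+2\hat F^\kappa(\hat f_{m'}-\hat f_m)+\operatorname{pen}(m)-\operatorname{pen}(m').$$

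The function $\Gamma$ is antisymmetric. It is a robust version of the difference of two penalised least-squares contrasts. Let $\hat m$ be the first index that minimises $\sup_{m'}\Gamma(m,m')$ up to $1/T$. The *penalised projection estimator* (PPE) is $\hat f_{\rm pen}:=\hat f_{\hat m}$.

## 3. Error bounds and adaptiveness

### 3.1. *Oracle inequality*

Let $V_m:=\sum_i\int g_{m,i}^2f$, so that $V_m\le Rd_m$. If all jumps on $[0,T]$ were observed, one would use the projection estimator $\hat f^{\rm c}_m$ with coefficients $T^{-1}\sum_{s\le T}g_{m,i}(X_s-X_{s-})$. Its risk is $\|f-\mathcal P_mf\|^2+V_m/T$. Our main upper bound, proved in Appendix A.2, compares the PPE with this benchmark.

**Theorem 3.1** (oracle-type risk bound): *Let Assumption 2.1 hold. For every finite or countable weighted family of subspaces of $\mathbb V$ and every triplet in $\mathcal C(R)$,*

$$E\|f-\hat f_{\rm pen}\|^2\le\inf_{m\in M}\Big\{(1+C\rho)\|f-\mathcal P_mf\|^2+\frac{V_m+C\rho\,d_m}T+\frac{C(1+x_m)}{\rho^3T}\Big\},\tag{13}$$

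*where $C$ depends only on $R$ and $\mathbb D$.*

The step $\Delta$ enters only through Assumption 2.1, and $\dim\mathbb V$ may be much larger than $T$. Exponentially rich families are allowed. For instance, the spans of all non-empty subsets of a basis of $\mathbb V$ may be given the weights $x_m=d_m\{2+\log(\dim\mathbb V/d_m)\}$.

**Corollary 3.2** (oracle inequality): *In the setting of Theorem 3.1, suppose that $d_m\ge1$ and $V_m\ge c_0d_m$ for all $m$, and that $\#\{m:d_m=l\}\le\zeta_1l^{\zeta_2}$ for all $l$, where $c_0>0$, $\zeta_1\ge1$ and $\zeta_2\ge0$. Take $x_m=\log(2\zeta_1d_m^{\zeta_2+2})$. Then*

$$E\|f-\hat f_{\rm pen}\|^2\le(1+C'\rho)\inf_{m\in M}E\|f-\hat f^{\rm c}_m\|^2+\frac{C'}{\rho^4T},$$

*where $C'$ depends only on $R,\mathbb D,c_0,\zeta_1$ and $\zeta_2$.*

Assumption 2.1 is easily checked for piecewise polynomials.

**Proposition 3.3** (piecewise polynomials): *Partition each $Q_i$ into boxes $D$, the cells, with all sides at least $h$. Let $\mathbb V$ consist of the functions that are, on each cell, polynomials of degree at most $\nu$ in each variable. Then, with constants depending only on $\nu$ and $d$,*

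$$\beta(\mathbb V)^2\le C_{\nu,d}\Big(\frac\tau h+\max_D\frac{\operatorname{vol}(D\setminus\mathbb D_\ell)}{\operatorname{vol}(D)}\Big)\le C'_{\nu,d}\,\frac\ell h.$$

Thus Theorem 3.1 applies when $h/r$ exceeds a constant, and one may let $\rho\to0$ when $h/r\to\infty$. The first inequality shows that cells away from the boundary may be as small as a constant times $\sqrt\Delta$. This gives the next result.

**Corollary 3.4** (arbitrary sieves under rapid sampling): *Let $T\Delta\le A_0$, and let $\{\mathbb S_m\}$ be any countable weighted family of finite-dimensional subspaces of $L^2(\mathbb D)$. For $T\ge T_0(R,\mathbb D,A_0)$ there are $\mathbb V$ and $\rho$ such that the PPE for the sieves $\mathcal P_{\mathbb V}\mathbb S_m$ satisfies*

$$E\|f-\hat f_{\rm pen}\|^2\le\inf_m\Big\{2\|f-\mathcal P_mf\|^2+\frac{C(d_m+x_m)}T\Big\}+\frac{C'}T$$

*for every triplet in $\mathcal C(R)$ whose Lévy density is $L$-Lipschitz on each $Q_i$. Here $C'$ depends only on $R,\mathbb D,A_0$ and $L$.*

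For polynomial families one may take $x_m=O(d_m)$. The right-hand side is then at most a constant times that of Equation (11) in Ueltzhöfer and Klüppelberg (2011). The last three statements are proved in Appendix A.3.

*Remark 1:* Suppose that $R$ is unknown and that $h/r\to\infty$ in Proposition 3.3. Fix any sequence $\omega_n\to\infty$. For each integer $R$, choose $\rho(R)\le\rho_0(R)$ with $C(R)\rho(R)\le1/R$. Let $R_n\to\infty$ so slowly that, for large $n$, Assumption 2.1 holds with $\rho(R_n)$ and $C(R_n)\rho(R_n)^{-3}\le\omega_n$. Every fixed triplet in $\bigcup_R\mathcal C(R)$ then satisfies (13) for large $n$, with $o(1)$ in place of $C\rho$ and $\omega_n$ in place of $C\rho^{-3}$.

### 3.2. *The resolution limit*

In the rest of Section 3, let $\mathbb D=[1,2]^d$ and $T_n=n\Delta_n\to\infty$, and let $r_n$ be given by (3). Fix a degree $\nu\ge0$. For $1/h\in\mathbb N$, let $\mathbb V(h)$ be the space of Proposition 3.3 on the regular grid of cubes with side $h$.

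Given such a sequence $(h_n)$, we say that *property* $\mathrm O(R)$ holds if there is a $K<\infty$ such that, for all large $n$ and every weighted family of subspaces of $\mathbb V(h_n)$, some estimator $\hat f$ satisfies

$$E\|f-\hat f\|^2\le K\inf_m\Big\{\|f-\mathcal P_mf\|^2+\frac{1+d_m+x_m}{T_n}\Big\}\quad\text{throughout }\mathcal C(R).\tag{14}$$

**Theorem 3.5** (resolution limit):

(i) *There is a constant $A=A(R,d,\nu)$ such that $\mathrm O(R)$ holds whenever $h_n\ge Ar_n$ for all large $n$. The PPE with $\rho=\rho_0$ then satisfies* (14).

(ii) *If $R\ge d+2$ and $\liminf h_n/r_n=0$, then $\mathrm O(R)$ fails, already for a single sieve of dimension at most two. If, in addition, $h_n\ge T_n^{-\alpha}$ for some $\alpha<1/(d+1)$, it also fails for the single sieve $\mathbb V(h_n)$.*

(iii) *If $T_nh_n\to\infty$, then $\mathrm O(R)$ holds for every $R$ if and only if $h_n/r_n\to\infty$. For constant $h_n$, this is equivalent to $\Delta_n\log T_n\to0$.*

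The theorem identifies the order of the limit; we do not determine the best constant $A$. The proof is in Appendix A.4.

### 3.3. *Estimation of Sobolev-type smooth Lévy densities*

For $k\in\mathbb N$, let $\mathcal C_k(R)$ consist of the triplets in $\mathcal C(R)$ with $\|f\|_{\mathcal W^{k,2}(\mathbb D)}\le R$. No smoothness is imposed outside $\mathbb D$. We use the nested sieves $\mathbb V(2^{-j})$ with $j\ge0$ and $2^{-j}\ge Ar_n$, the largest of them as $\mathbb V$, the weights $x_j=j+1$, and $\rho=\rho_0$. This PPE does not depend on $k$.

**Theorem 3.6** (adaptive rate and sampling condition): *Let $R\ge d+2$ and $1\le k\le\nu+1$. If $r_n\to0$, then*

$$\sup_{\mathcal C_k(R)}E\|f-\hat f_{\rm pen}\|^2=O\big(T_n^{-2k/(2k+d)}+r_n^{2k}\big).$$

*Moreover, for any sampling scheme with $T_n\to\infty$, the minimax risk over $\mathcal C_k(R)$ is $O(T_n^{-2k/(2k+d)})$ if and only if*

$$\Delta_n\log T_n=O\big(T_n^{-2/(2k+d)}\big).\tag{15}$$

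Theorem 3.7 of Ueltzhöfer and Klüppelberg (2011) states this rate for $\Delta_n=O(1/T_n)$ and $k>d/4$. Condition (15) is weaker for all $k$ and $d$. The proof is in Appendix A.5.

## 4. An example

Our pilot requires an optimisation over triplets, and we make no claim about numerical performance. We give instead an analytic example, which shows that the boundary matters even when $T\Delta=1$.

Let $d=1$, $\mathbb D=[1,2]$, $T\in\mathbb N$ and $\Delta=1/T$. Let $X$ be the sum of a Brownian motion with variance $\sigma^2$ and an independent compound Poisson process with Lévy density $f=\mathbf 1_{[1,2]}$. Let $\mathbb S_m$ be the space of regular histograms with $m$ cells, and let $\bar f_m$ have the uncorrected coefficients $T^{-1}\sum_jg_{m,i}(Y_j)$. The estimator of Ueltzhöfer and Klüppelberg (2011) is $\bar f_{\bar m}$, where $\bar m$ minimises $-\|\bar f_m\|^2+\overline{\operatorname{pen}}(m)$ over $m\le T$. In their notation for the constants,

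$$\overline{\operatorname{pen}}(m)=\frac{c_1m}{T^2}\#\{j:Y_j\in\mathbb D\}+(c_2+c_4)\Big(\frac mT\vee\frac{m^4}{T^3}\Big).$$

**Proposition 4.1:** *If $\sigma^2>50(2c_1+c_2+c_4)$, then $\liminf_{T\to\infty}\sqrt T\,E\|f-\bar f_{\bar m}\|^2>0$.*

Since $f\in\mathbb S_1$, a bound of the form (2) would give $O(1/T)$. Their Theorem 3.3 therefore does not hold under boundedness of $f$ alone. By Corollary 3.4, the estimator of Section 2 with $R\ge\sigma^2+1$ has risk $O(1/T)$ in this example. The proposition is proved in Appendix A.6.

## References

Arlot, S., and Lerasle, M. (2016), "Choice of V for V-fold cross-validation in least-squares density estimation," *J. Mach. Learn. Res.*, 17; arXiv:1210.5830.

Audibert, J.-Y., and Catoni, O. (2011), "Robust linear least squares regression," *Ann. Statist.*, 39, 2766–2794.

Baraud, Y., Birgé, L., and Sart, M. (2017), "A new method for estimation and model selection: ρ-estimation," *Invent. Math.*, 207, 425–517.

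Barron, A.R., Birgé, L., and Massart, P. (1999), "Risk bounds for model selection via penalization," *Probab. Theory Relat. Fields*, 113, 301–413.

Birgé, L. (2014), "Model selection for density estimation with $L_2$-loss," *Probab. Theory Relat. Fields*, 158, 533–574.

Brenner, S.C., and Scott, L.R. (1994), *The Mathematical Theory of Finite Element Methods*, New York: Springer.

Catoni, O. (2012), "Challenging the empirical mean and empirical variance: a deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 1148–1185.

Cohen, A., Hoffmann, M., and Reiß, M. (2004), "Adaptive wavelet Galerkin methods for linear inverse problems," *SIAM J. Numer. Anal.*, 42, 1479–1501.

Comte, F., Duval, C., and Genon-Catalot, V. (2014), "Nonparametric density estimation in compound Poisson processes using convolution power estimators," *Metrika*, 77, 163–183.

Comte, F., and Genon-Catalot, V. (2009), "Nonparametric estimation for pure jump Lévy processes based on high frequency data," *Stoch. Proc. Appl.*, 119, 4088–4123.

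Comte, F., and Genon-Catalot, V. (2011), "Estimation for Lévy processes from high frequency data within a long time interval," *Ann. Statist.*, 39, 803–837.

Duval, C. (2013), "Density estimation for compound Poisson processes from discrete data," *Stoch. Proc. Appl.*, 123, 3963–3986.

Duval, C., and Mariucci, E. (2021), "Spectral-free estimation of Lévy densities in high-frequency regime," *Bernoulli*, 27; arXiv:1702.08787.

Figueroa-López, J.E. (2009), "Nonparametric estimation for Lévy models based on discrete-sampling," *IMS Lecture Notes Monogr. Ser.*, 57, 117–146.

Figueroa-López, J.E. (2011), "Sieve-based confidence intervals and bands for Lévy densities," *Bernoulli*, 17, 643–670.

Figueroa-López, J.E., and Houdré, C. (2006), "Risk bounds for the non-parametric estimation of Lévy processes," *IMS Lecture Notes Monogr. Ser.*, 51, 96–116.

Kappus, J. (2014), "Adaptive nonparametric estimation for Lévy processes observed at low frequency," *Stoch. Proc. Appl.*, 124, 730–758.

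Kappus, J., and Reiß, M. (2010), "Estimation of the characteristics of a Lévy process observed at arbitrary frequency," *Statistica Neerlandica*, 64, 314–328.

Kato, K., and Kurisu, D. (2020), "Bootstrap confidence bands for spectral estimation of Lévy densities under high-frequency observations," *Stoch. Proc. Appl.*, 130; arXiv:1705.00586.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, 113, 221–253.

Lerasle, M., and Oliveira, R.I. (2011), "Robust empirical mean estimators," arXiv:1112.3914.

Neumann, M.H., and Reiß, M. (2009), "Nonparametric estimation for Lévy processes from low-frequency observations," *Bernoulli*, 15, 223–248.

Nickl, R., and Reiß, M. (2012), "A Donsker theorem for Lévy measures," *J. Funct. Anal.*, 263, 3306–3332.

Reynaud-Bouret, P. (2003), "Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities," *Probab. Theory Relat. Fields*, 126, 103–153.

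Sato, K. (1999), *Lévy Processes and Infinitely Divisible Distributions*, Cambridge: Cambridge University Press.

Steffen, M.F. (2023), "Estimating a multivariate Lévy density based on discrete observations," arXiv:2305.14315.

Trabs, M. (2015), "Information bounds for inverse problems with application to deconvolution and Lévy models," *Ann. Inst. H. Poincaré Probab. Statist.*, 51; arXiv:1307.6610.

Ueltzhöfer, F.A.J., and Klüppelberg, C. (2011), "An oracle inequality for penalised projection estimation of Lévy densities from high-frequency observations," *J. Nonparametr. Statist.*, 23, doi:10.1080/10485252.2011.581375.

## Appendix A. Proofs

We require $\rho_0\le\varepsilon/8$ and $8R\rho_0^2\le\eta^2$. One further restriction is imposed in Appendix A.2. Under Assumption 2.1, $\sqrt\Delta\le\tau\le\ell\le\rho$.

### A.1. *Proof of Lemma 2.2*

Note that $\gamma=e^{-18Rt}$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

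$$\|\mathsf M[\xi]w\|\le\|\xi\|_\infty\|w\|,\qquad\|\mathsf M[\xi]w\|_\infty\le\|\xi\|\,\|w\|.\tag{A1}$$

Throughout, $w$ is a square-integrable function supported in $\mathbb D_\ell$. Every bound derived from (4) also holds for the pilot triplet, whose objects carry a tilde.

**Step 1: small and big jumps.** For $v\in C_b^2(\mathbb R^d)$, put

$$\mathsf Lv:=b\cdot\nabla v(0)+\tfrac12\operatorname{tr}(\Sigma\nabla^2v(0))+\int\big(v(x)-v(0)-x\cdot\nabla v(0)\mathbf 1_{\{|x|\le1\}}\big)F(\mathrm dx).$$

By (1) and (4), $|\psi(u)|\le R(2+|u|^2)$. For Schwartz functions $v$, Fubini's theorem gives $\mathsf Lv=\int\psi\check v$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $\{|x|\le\eta\}$ and vanishes outside $\{|x|\le2\eta\}$. The measure $(1-\chi)F$ has a density $f^{\rm b}\le R$ and mass $\lambda\le R/\eta^2$, and $f^{\rm b}=f$ on $\mathbb D$. Let $\psi^{\rm b}(u):=\int e^{iu\cdot x}f^{\rm b}(x)\mathrm dx$ and $\psi^{\rm s}:=\psi-\psi^{\rm b}$. Then $\|\psi^{\rm b}\|_\infty\le\lambda$ and $\|\psi^{\rm b}\|\le C$. Moreover, for some $|b'|\le C$,

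$$\psi^{\rm s}(u)=ib'\cdot u-\tfrac12u\cdot\Sigma u+\int(e^{iu\cdot x}-1-iu\cdot x)\chi(x)F(\mathrm dx)-\lambda.\tag{A2}$$

Since $\psi^{\rm s}(u)=\mathsf L(\chi e^{iu\cdot})$, we also have

$$\psi^{\rm s}(u)=\int\check\chi(s)\psi(u+s)\mathrm ds.\tag{A3}$$

Put $z:=\Delta(\psi-\tilde\psi)$, and split it accordingly as $z=z^{\rm s}+z^{\rm b}$. Then

$$|z|\vee|z^{\rm s}|\le2Rt+C,\qquad|z^{\rm b}|\le\tfrac14,\qquad|\nabla z^{\rm s}|\le C\Delta(1+|u|),\qquad|\tilde\phi|\ge ce^{-Rt}.\tag{A4}$$

Let $Y^{\rm s}$ have characteristic function $e^{\Delta(\psi^{\rm s}+\lambda)}$ and law $P^{\rm s}$. The law of $Y$ is $P_\Delta=e^{-\lambda\Delta}\sum_{j\ge0}\Delta^jP^{\rm s}*(f^{\rm b})^{*j}/j!$. Since $1/j!\le1/(j-1)!$ for $j\ge1$, we obtain the inequality of measures

$$P_\Delta\le P^{\rm s}+\Delta\,f^{\rm b}*P_\Delta.\tag{A5}$$

**Step 2: localisation of the small jumps.** The function $\psi^{\rm s}$ is entire. For real $x_1,x_2$,

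$$e^{ix_1-x_2}-1-(ix_1-x_2)=(e^{ix_1}-1-ix_1)+(e^{-x_2}-1+x_2)+(e^{ix_1}-1)(e^{-x_2}-1)$$

has modulus at most $x_1^2+x_2^2e^{2|x_2|}$. Hence (A2) gives

$$|\psi^{\rm s}(u+i\theta)|\le2R|u|^2+C(1+|\theta|^2e^{4\eta|\theta|})\qquad(u,\theta\in\mathbb R^d).$$

Let $\theta_0:=\log(1/\Delta)/(5\eta)$. Then $\Delta\theta_0^2e^{4\eta\theta_0}\le C$ and $e^{-\theta_0\varepsilon/2}=\Delta^{2d+2}$. For $|\theta|\le\theta_0$, it follows that

$$\Delta|\psi^{\rm s}(u+i\theta)|\le2Rt+C,\qquad|\gamma(u+i\theta)|\le Ce^{-18Rt}.$$

Taking $u=0$ shows that $Ee^{\theta\cdot Y^{\rm s}}\le C$ for $|\theta|\le\theta_0$. Markov's inequality in each coordinate yields

$$P(|Y^{\rm s}|_\infty>\varepsilon/2)\le C\Delta^{2d+2}.\tag{A6}$$

Put $\Phi(\zeta):=e^\zeta-1-\zeta$, and let $\Xi$ be either $\Phi(z^{\rm s})$ or $e^{-\Delta\tilde\psi^{\rm s}}$. Then $\gamma\Xi$ is entire, and $|(\gamma\Xi)(u+i\theta)|\le Ce^{-14Rt}$ for $|\theta|\le\theta_0$. We have

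$$\mathsf M[\gamma\Xi]w(y)=\int\mathsf K(x-y)w(x)\mathrm dx,\qquad\mathsf K(x):=(2\pi)^{-d}\int(\gamma\Xi)(u)e^{-iu\cdot x}\mathrm du.$$

Shift the contour by $-i\theta_0\operatorname{sgn}(x_j)$ in a coordinate $j$ with $|x_j|=|x|_\infty$. This gives $|\mathsf K(x)|\le C\Delta^{-d/2}e^{-\theta_0|x|_\infty}$. Since $\mathbb D$ is bounded and $|x|_\infty\ge\varepsilon$ on $\mathbb D$,

$$|\mathsf M[\gamma\Xi]w(y)|\le C\Delta^{d+2}\|w\|\qquad(|y|_\infty\le\varepsilon/2).\tag{A7}$$

**Step 3: accuracy of the pilot.** Let $\mathcal E:=[(\phi-\tilde\phi)e^{-t}]_p$. By (8), $\mathcal E\le2[(\hat\phi-\phi)e^{-t}]_p+n^{-1/2}$. Hoeffding's inequality gives $E|\hat\phi(u)-\phi(u)|^p\le C(\rho n)^{-p/2}$ for every $u$. Since $p\ge4$,

$$E\mathcal E^4\le C\Big(\frac\Delta{\rho T}\Big)^2.\tag{A8}$$

We claim that

$$[ze^{-7Rt}]_p\le C\mathcal E,\qquad[z^{\rm s}e^{-14Rt}]_p\le C(\mathcal E+\Delta^{d+1}).\tag{A9}$$

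Wherever $|z|\le7/4$, we have

$$|z|\le C|e^z-1|\le Ce^{Rt}|\phi-\tilde\phi|.\tag{A10}$$

If $|z^{\rm s}|<1$ everywhere, this proves the first claim. Otherwise, since $|z^{\rm s}(0)|\le1/4$, there is a point $u_0$ of smallest norm with $|z^{\rm s}(u_0)|=1$. Then (A10) holds for $|u|\le|u_0|$. Put $t_0:=t(u_0)$.

By (A4), on a ball about $u_0$ of radius $c\{\Delta(1+t_0)\}^{-1/2}$ we have $1/4\le|z|\le7/4$ and $t\le2t_0+2$. On this ball, (A10) gives $|\phi-\tilde\phi|e^{-t}\ge ce^{-(2R+2)t_0}$. Therefore

$$\mathcal E\ge c(1+t_0)^{-d/(2p)}e^{-(2R+2)t_0}\ge ce^{-5Rt_0}.$$

For $|u|>|u_0|$, we conclude that $|z|\le Ce^{Rt}\le C\mathcal Ee^{6Rt}$. Thus $|z|\le Ce^{Rt}|\phi-\tilde\phi|+C\mathcal Ee^{6Rt}$ everywhere, and the first claim follows.

For the second claim, (A3) gives $z^{\rm s}(u)=\int\check\chi(s)z(u+s)\mathrm ds$. If $|s|\le\Delta^{-1/2}$, then $e^{-14Rt(u)}\le Ce^{-7Rt(u+s)}$. By Minkowski's inequality, these $s$ contribute at most $C\mathcal E$. For the remaining $s$, use $|z(u+s)|\le C(1+t(u))(1+|s|^2)$. As $\check\chi$ is a Schwartz function, they contribute at most $C\Delta^{d+1}$. This proves (A9).

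**Step 4: the remainder of the Newton step.** We show that there is a random variable $\mathcal B$, not depending on $w$, with

$$\Delta^{-1}|\mathsf M[\gamma\Phi(z)]w(0)|\le\mathcal B\|w\|,\qquad E\mathcal B^2\le\frac C{\rho^2T}.\tag{A11}$$

Suppose first that $T\Delta^{d/2}\ge1$. By (A4),

$$|\gamma\Phi(z)|\le\gamma|z|^2e^{|z|}\le C|ze^{-7Rt}|^2e^{-2Rt}.$$

Hölder's inequality and (A9) give $\|\gamma\Phi(z)\|\le C\Delta^{-d/4}\mathcal E^2$. By (A1), we may take $\mathcal B=C\Delta^{-1-d/4}\mathcal E^2$. Then (A8) yields $E\mathcal B^2\le C\Delta^{-d/2}(\rho T)^{-2}\le C/(\rho^2T)$.

Now suppose that $T\Delta^{d/2}<1$. Integrating $\Phi'(\zeta)=e^\zeta-1$ along the segment from $z^{\rm s}$ to $z$ gives

$$\gamma|\Phi(z)-\Phi(z^{\rm s})|\le C|z^{\rm b}|\,(|z|+|z^{\rm s}|)e^{-16Rt}.$$

Let $1/p'=1/2-1/p$. The $L^{p'}$-norm of $z^{\rm b}$ is at most $C\Delta$, because its $L^2$- and $L^\infty$-norms are. By Hölder's inequality, (A9) and $p\ge d$,

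$$\|\gamma(\Phi(z)-\Phi(z^{\rm s}))\|\le C\Delta^{1-d/(2p)}(\mathcal E+\Delta^{d+1})\le C\Delta^{1/2}(\mathcal E+\Delta^{d+1}).$$

Apply (A1) to this difference and (A7) to $\Phi(z^{\rm s})$. We may take $\mathcal B=C\Delta^{-1/2}(\mathcal E+\Delta^{d+1})$. Then $E\mathcal B^2\le C/(\rho T)+C\Delta^{2d+1}$, and $\Delta^{2d+1}\le\Delta^{d/2}<1/T$. This proves (A11).

**Step 5: leakage and proof of (10).** Let $v:=G*w=\mathsf M[\gamma]w$, a Schwartz function. Then

$$\mathsf Lv-\langle v,f\rangle=\mathsf L(\chi v)+\int_{\mathbb R^d\setminus\mathbb D}vf^{\rm b}.$$

The support of $\chi$ is at distance at least $\varepsilon/2$ from $\mathbb D$. Since $\ell\le\varepsilon/4$ and $e^{\ell^2/\tau^2}=e+T^2\Delta$,

$$|\mathsf L(\chi v)|\le C\|\chi v\|_{C^2}\le C\tau^{-d-4}e^{-\varepsilon^2/(8\tau^2)}\|w\|\le C\Delta e^{-\ell^2/\tau^2}\|w\|\le CT^{-2}\|w\|.$$

The second term is bounded in modulus by $R\|w\|\,\|\mathbf 1_{\mathbb D_\ell}(G*\mathbf 1_{\mathbb R^d\setminus\mathbb D})\|$. For $x\in Q_i$, the convolution is at most $\sum_je^{-s_j^2/(2\tau^2)}$, where $s_1,\dots,s_{2d}$ are the distances from $x$ to the faces of $Q_i$. Consequently,

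$$\|\mathbf 1_{\mathbb D_\ell}(G*\mathbf 1_{\mathbb R^d\setminus\mathbb D})\|^2\le C\int_\ell^\infty e^{-s^2/\tau^2}\mathrm ds\le\frac{C\sqrt\Delta}{e+T^2\Delta}\le\frac CT.$$

We have shown that

$$|\mathsf Lv-\langle v,f\rangle|\le CT^{-1/2}\|w\|.\tag{A12}$$

Now take $w=w_g$. We have $E_1H_g(Y)=\mathsf M[\gamma e^z]w(0)$ and $\tilde\psi+\Delta^{-1}(e^z-1)=\psi+\Delta^{-1}\Phi(z)$. Hence

$$\langle f^\circ,g\rangle=\mathsf Lv+\Delta^{-1}\mathsf M[\gamma\Phi(z)]w(0).$$

By (7), $v-g$ is orthogonal to $\mathbb V$, so that $|\langle v-g,f\rangle|\le4\rho\|g\|\,\|f-\mathcal P_{\mathbb V}f\|$. Combine this with (A11) and (A12), and take the supremum over $\|g\|=1$. The result is

$$\|f^\circ-\mathcal P_{\mathbb V}f\|\le4\rho\|f-\mathcal P_{\mathbb V}f\|+2\mathcal B+CT^{-1/2},$$

which implies (10).

**Step 6: proof of (11).** Let $\|g\|=1$ and $H:=H_g$. By (A5),

$$\Delta^{-1}E_1H(Y)^2\le\Delta^{-1}\int H^2\mathrm dP^{\rm s}+E_1\int H(x+Y)^2f^{\rm b}(x)\mathrm dx.\tag{A13}$$

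Write $\gamma/\tilde\phi=\xi_1+\xi_2$, where $\xi_1:=\gamma e^{-\Delta\tilde\psi^{\rm s}}$ and $\xi_2:=\xi_1(e^{-\Delta\tilde\psi^{\rm b}}-1)$. We have $|\xi_1|\le Ce^{-16Rt}$, so that $\|\xi_1\|\le C\Delta^{-d/4}$ and $\|\xi_2\|\le C\Delta$. By (A1) and (A7), $|H|\le C\Delta^{-d/4}$ everywhere and $|H(y)|\le C\Delta$ for $|y|_\infty\le\varepsilon/2$. In view of (A6), the first term on the right of (A13) is at most $C\Delta$.

By Minkowski's inequality, the square root of the second term is at most

$$\Big(\int g^2f\Big)^{1/2}+\sqrt R\,\Big\{\|H-g\|+\big(E\|g(\cdot+Y)-g\|^2\big)^{1/2}\Big\}.$$

The functions $\phi$ and $\gamma/\tilde\phi$ are bounded, and their exponents have modulus at most $C(\Delta+t)$. Hence

$$|1-\phi|+|\gamma/\tilde\phi-1|^2\le C\min(1,\Delta+t)\le C(\Delta+1-\gamma).$$

By (6), $2(2\pi)^d\int(1-\gamma)|\check g|^2=E\|g(\cdot+\tau Z)-g\|^2\le\rho^2$. Together with (A1) and (7), this gives

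$$E\|g(\cdot+Y)-g\|^2=2(2\pi)^d\int(1-\operatorname{Re}\phi)|\check g|^2\le C\rho^2,$$

$$\|H-g\|\le C\|w_g-g\|+\|\mathsf M[\gamma/\tilde\phi]g-g\|\le C\rho.$$

Since $\int g^2f\le R$, (11) follows. ∎

### A.2. *Proof of Theorem 3.1*

Put $L_m:=\|\hat f_m-f^\circ\|^2$ and $J_m:=L_m+\operatorname{pen}(m)$. By (11), there is a constant $K_0\ge1$, depending only on $R$ and $\mathbb D$, with $E_1H_g(Y)^2\le K_0\Delta\|g\|^2$. We require $\rho_0\le1/(4K_0)$ and set $\delta:=2K_0\rho\le1/2$.

We first argue conditionally on the subsamples $I_1$ and $I_2$. For all real $x$ we have $e^{\kappa(x)}\le1+x+x^2/2$. For $x<0$, this follows from $(1+x+x^2/2)(1-x+x^2/2)\ge1$. Hence, for $g\in\mathbb V$,

$$E_1\exp\sum_{j\in I_3}\kappa(\rho H_g(Y_j))\le\exp\Big\{|I_3|\Big(\rho E_1H_g(Y)+\tfrac12K_0\rho^2\Delta\|g\|^2\Big)\Big\}.$$

Since $|I_3|\Delta\ge\rho T$, Markov's inequality shows that, with probability at least $1-e^{-x}$,

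$$\hat F^\kappa(g)\le\langle f^\circ,g\rangle+\tfrac12K_0\rho\|g\|^2+\frac x{\rho^2T}.$$

Let $s>0$. Apply this to $g=\hat f_{m'}-\hat f_m$ with $x=x_m+x_{m'}+s$, and use $\|g\|^2\le2(L_m+L_{m'})$. By (12) and a union bound, with probability at least $1-e^{-s}$,

$$\Gamma(m,m')\le(1+\delta)J_m-(1-\delta)J_{m'}+y\quad\text{for all }m,m',\qquad y:=\frac{2s}{\rho^2T}.$$

Only finitely many weights lie below any given level, so $J$ has a minimiser $m^*$. On the above event, $\sup_{m'}\Gamma(m^*,m')\le2\delta J_{m^*}+y$. By antisymmetry and the definition of $\hat m$,

$$(1-\delta)J_{\hat m}-(1+\delta)J_{m^*}-y\le\Gamma(\hat m,m^*)\le2\delta J_{m^*}+y+\frac1T.$$

Integrating over $s$ and then over the first two subsamples gives, for every $m$,

$$EL_{\hat m}\le(1+C\rho)\big(EL_m+\operatorname{pen}(m)\big)+\frac C{\rho^2T}.\tag{A14}$$

Next, $E_1\hat f_m=\mathcal P_mf^\circ$. By (11),

$$E_1L_m\le\|f^\circ-\mathcal P_mf^\circ\|^2+\frac{V_m+C\rho d_m}{(1-4\rho)T}.\tag{A15}$$

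Write $e_0:=\|f-\mathcal P_{\mathbb V}f\|$ and $e_1:=\|f^\circ-\mathcal P_{\mathbb V}f\|$. From $(x+x')^2\le(1+\rho)x^2+2x'^2/\rho$, we obtain

$$\|f-\hat f_{\rm pen}\|^2\le e_0^2+(1+\rho)L_{\hat m}+2e_1^2/\rho,$$

$$\|f^\circ-\mathcal P_mf^\circ\|^2\le(1+\rho)\|\mathcal P_{\mathbb V}f-\mathcal P_mf\|^2+2e_1^2/\rho.$$

By (10), $Ee_1^2/\rho\le32\rho e_0^2+C/(\rho^3T)$. Moreover, $e_0^2+\|\mathcal P_{\mathbb V}f-\mathcal P_mf\|^2=\|f-\mathcal P_mf\|^2$ and $V_m\le Rd_m$. Combining these facts with (A14) and (A15) proves (13). ∎

### A.3. *Proofs of Corollary 3.2, Proposition 3.3 and Corollary 3.4*

*Corollary 3.2.* The weights satisfy $\sum_me^{-x_m}\le\frac12\sum_ll^{-2}<1$. Since $\log d_m\le\rho^4d_m+4\log(1/\rho)$, we have $\rho^{-3}(1+x_m)\le C'(\rho d_m+\rho^{-4})$. Insert this and $d_m\le V_m/c_0$ in (13). ∎

*Proposition 3.3.* By scaling and the equivalence of norms on polynomials, every $g\in\mathbb V$ satisfies, on each cell $D$,

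$$\sup_Dg^2+h^2\sup_D|\nabla g|^2\le C_{\nu,d}\,\frac{\|g\mathbf 1_D\|^2}{\operatorname{vol}(D)}.$$

This gives the required bound for $\|g\mathbf 1_{\mathbb D\setminus\mathbb D_\ell}\|^2$.

Let $|y|\le h$. If $x$ and $x+y$ lie in the same cell, we use the gradient bound for $g(x+y)-g(x)$. Otherwise, each of the two points lies outside $\mathbb D$ or within distance $|y|$ of the boundary of its cell. That layer occupies a fraction at most $2d|y|/h$ of the cell. Altogether,

$$\|g(\cdot+y)-g\|^2\le C_{\nu,d}\,\frac{|y|}h\,\|g\|^2,$$

and this is trivially true for $|y|>h$. Taking $y=\tau Z$ and expectations proves the first inequality. The second follows from $\tau\le\ell$ and $\operatorname{vol}(D\setminus\mathbb D_\ell)\le2d(\ell/h)\operatorname{vol}(D)$. ∎

*Corollary 3.4.* Fix $\rho\le\rho_0$ such that $C\rho\le1$ in (13), and let $N\ge1$. Under $T\Delta\le A_0$, we have $\tau^2=O(1/T)$ and $\ell^2=O(\log T/T)$. For large $T$, divide each edge of each $Q_i$ into two end intervals of length $N\ell$ and inner intervals with lengths in $[N\tau,2N\tau]$. Let $\mathbb V$ be the space of step functions on the product partitions.

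Proposition 3.3 gives $\beta(\mathbb V)^2\le C/N$. Thus Assumption 2.1 holds for a fixed large $N$ and all large $T$. The cells that touch the boundary of their box have diameter $O(\ell)$ and total volume $O(\ell)$, and the others have diameter $O(\tau)$. Hence $\|f-\mathcal P_{\mathbb V}f\|^2\le CL^2(\tau^2+\ell^3)=O(1/T)$. Finally, $\dim\mathcal P_{\mathbb V}\mathbb S_m\le d_m$ and

$$\|f-\mathcal P_{\mathbb V}\mathcal P_mf\|^2\le\|f-\mathcal P_{\mathbb V}f\|^2+\|f-\mathcal P_mf\|^2.$$

The claim follows from Theorem 3.1. ∎

### A.4. *Proof of Theorem 3.5*

We drop the index $n$. Part (i) follows from Theorem 3.1, because Proposition 3.3 and $h\le1$ give $\beta(\mathbb V(h))+\ell\le\rho_0$ once $h/r$ is large enough.

The lower bounds rest on two lemmas. Let $\sigma\ge1$, and let $\mathfrak n$ be the univariate $N(0,\sigma^2\Delta)$ density.

**Lemma A.1:** *Let $w:\mathbb R\to[-1,1]$ be measurable and supported in $[1,3]$, with $\int w=0$ and $\|w*\mathfrak n\|_{L^1}\le1/T$. There are two triplets in $\mathcal C(d\sigma^2+2)$ whose Lévy densities equal $1$ and $1+w(x_1)$ on $\mathbb D$, such that every estimator has risk at least $\frac18\int_1^2w^2$ at one of them.*

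*Proof.* Let $U:=[1,3]\times[1,2]^{d-1}$ and $W(x):=w(x_1)\mathbf 1_U(x)$. For $s\in[0,1]$, the triplet $(0,\sigma^2I,(\mathbf 1_U+sW)\mathrm dx)$ belongs to $\mathcal C(d\sigma^2+2)$. Let $p_s$ be the density of its increments.

Since $\int W=0$, differentiating the characteristic function in $s$ gives $p_1-p_0=\Delta\int_0^1W*p_s\,\mathrm ds$. Each $p_s$ has $\mathfrak n^{\otimes d}$ as a convolution factor. Therefore

$$\|p_1^{\otimes n}-p_0^{\otimes n}\|_{L^1}\le n\|p_1-p_0\|_{L^1}\le T\|w*\mathfrak n\|_{L^1}\le1.$$

For any estimator, the two squared losses sum to at least $\frac12\int_1^2w^2$. Integrate this inequality against $\min(p_0^{\otimes n},p_1^{\otimes n})$, which has mass at least $1/2$. ∎

**Lemma A.2:** *Let $\vartheta\in(0,1]$, $h\le1$ and $Th\ge2$, and suppose that*

$$h^2\le\vartheta e^{-1-4/\vartheta}\,\sigma^2\Delta\log(Th).\tag{A16}$$

*Let $q$ be measurable and supported in $[2-h,2]$, with $|q|\le e^{-4}(Th)^{-4\vartheta}$. Then some $w$ as in Lemma A.1 coincides with $q$ on $[1,2]$.*

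*Proof.* Let $J:=\lceil\vartheta\log(Th)\rceil$, so that $|q|\le e^{-4J}$. With the Legendre polynomials $\mathsf P_j$, the functions

$$\pi_j(s):=\sqrt{(2j+1)/h}\;\mathsf P_j\big(2(s-2)/h-1\big)$$

are orthonormal on $[2,2+h]$. Define

$$w:=q-\mathbf 1_{(2,2+h]}\sum_{j<J}\pi_j\int q\pi_j.$$

Then $w$ is orthogonal to all polynomials of degree less than $J$. Recall that $|\mathsf P_j|\le1$ on $[-1,1]$ and $|\mathsf P_j|\le6^j$ on $[-3,-1]$. On $(2,2+h]$, we therefore have $|w|\le e^{-4J}J^26^J\le1$.

The formula for the second moments of the Hermite polynomials gives $\|\mathfrak n^{(J)}\|_{L^1}\le\sqrt{J!}\,(\sigma^2\Delta)^{-J/2}$. Expand $s\mapsto\mathfrak n(\cdot-s)$ in $L^1$ about $s=2$ by Taylor's formula. Using the vanishing moments, $J!\ge(J/e)^J$ and (A16), we obtain

$$\|w*\mathfrak n\|_{L^1}\le\frac{2h^{J+1}}{J!}\|\mathfrak n^{(J)}\|_{L^1}\le2h\Big(\frac{eh^2}{J\sigma^2\Delta}\Big)^{J/2}\le2h(Th)^{-2}\le\frac1T.\qquad∎$$

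We also need the following implication, for fixed $B>0$:

$$Th\to\infty\ \text{ and }\ h\le Br\quad\Longrightarrow\quad h^2\le4B^2\Delta\log(Th)\ \text{ eventually}.\tag{A17}$$

Indeed, $x:=T^2h^2$ and $y:=T^2\Delta$ satisfy $x\le B^2y\log(e+y)$, so that $y\to\infty$. Since $x/\log x$ is eventually increasing, $x/\log x\le2B^2y$ for large $n$. This is (A17).

*Proof of (ii).* Take $\sigma=1$. Pass to a subsequence along which $h/r\to0$ and each of $Th$ and $T^2\Delta$ is either bounded or tends to infinity.

Suppose that $Th\to\infty$. By (A17), condition (A16) holds eventually for every fixed $\vartheta$. Take $q=e^{-4}(Th)^{-4\vartheta}\mathbf 1_{[2-h,2]}$. On $\mathbb D$, both Lévy densities of Lemma A.1 lie in the span of $1$ and $q(x_1)$, which is a subspace of $\mathbb V(h)$. At one of them the risk is at least

$$\tfrac18e^{-8}\,h\,(Th)^{-8\vartheta}.\tag{A18}$$

For $\vartheta=1/16$, this is a constant times $\sqrt{Th}/T$. For this single sieve with weight zero, the right-hand side of (14) is at most $3K/T$. Thus $\mathrm O(R)$ fails.

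If $h\ge T^{-\alpha}$, we are in the case just treated. For the sieve $\mathbb V(h)$, the right-hand side of (14) is $O(h^{-d}/T)$. The ratio of (A18) to $h^{-d}/T$ is at least a constant times $T^{1-\alpha(d+1)-8\vartheta}$, which diverges for small $\vartheta$.

Now suppose that $Th$ is bounded. Then $h/\sqrt\Delta\to0$. For bounded $T^2\Delta$ this follows from $h/r\to0$, and otherwise from $h/\sqrt\Delta=Th/(T\sqrt\Delta)$. Put

$$\Lambda:=\min(\sqrt\Delta/h,\,T/2)\to\infty,\qquad N:=\lfloor\Lambda/(Th)\rfloor.$$

Since $2Nh\le1$, we can let $w$ alternate between $1$ and $-1$ on $2N$ consecutive grid intervals of $[1,2]$ and vanish elsewhere. Grouping the intervals in pairs gives

$$\|w*\mathfrak n\|_{L^1}\le Nh^2\|\mathfrak n'\|_{L^1}\le Nh^2/\sqrt\Delta\le1/T.$$

Lemma A.1 yields the lower bound $Nh/4\ge(\Lambda-Th)/(4T)$. This contradicts (14) for the span of $1$ and $w(x_1)$.

*Proof of (iii).* Sufficiency follows from (i). If $h\le Br$ along a subsequence, then by (A17) condition (A16) holds eventually with $\vartheta=1/16$ and a fixed large $\sigma$. The bound (A18) shows that $\mathrm O(d\sigma^2+2)$ fails. Finally, for $\Delta\le1$,

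$$2\Delta\log T-\Delta\log(1/\Delta)\le r^2\le\Delta\log(e+T^2).$$

Each of the conditions $r\to0$ and $\Delta\log T\to0$ forces $\Delta\to0$, so they are equivalent. ∎

### A.5. *Proof of Theorem 3.6*

The Bramble–Hilbert lemma (Brenner and Scott 1994, Chapter 4) states that, on a cube of side $h$, the $L^2$-distance from $f$ to the polynomials of degree less than $k$ is at most $C_{k,d}h^k|f|_{\mathcal W^{k,2}}$. Summing over the cells and applying Theorem 3.5(i), we bound the risk by a constant times $2^{-2jk}+2^{jd}/T$ for every admissible $j$. Take the largest $j$ with $2^{-j}\ge\max(Ar,T^{-1/(2k+d)})$. This proves the upper bound. Under (15) we have $r^2=O(T^{-2/(2k+d)})$, so that (15) is sufficient.

Suppose that (15) fails. Along a subsequence, we can choose $\Lambda\to\infty$ with $\Lambda\le\log T$ such that $h:=\Lambda T^{-1/(2k+d)}$ satisfies $h^2=o(\Delta\log T)$. Since $\log(Th)\ge\frac23\log T$, condition (A16) holds eventually with $\sigma=1$ and $\vartheta=1/\{16(2k+d)\}$.

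Fix a non-zero $q_0\in C_c^\infty((0,1))$ with $\|q_0\|_{\mathcal W^{k,2}}\le1$, and set

$$q(s):=h^{k-1/2}q_0\big((2-s)/h\big).$$

For large $n$, we have $\|q\|_{\mathcal W^{k,2}}\le1$ and $|q|\le\|q_0\|_\infty\sqrt h\le e^{-4}(Th)^{-4\vartheta}$. Lemmas A.1 and A.2 provide two triplets in $\mathcal C_k(R)$, and every estimator has risk at least

$$\tfrac18h^{2k}\int q_0^2=\tfrac18\Lambda^{2k}\,T^{-2k/(2k+d)}\int q_0^2$$

at one of them. Since $\Lambda\to\infty$, condition (15) is necessary. ∎

### A.6. *Proof of Proposition 4.1*

Let $\bar p$ be $\Delta^{-1}$ times the density of $Y$, restricted to $\mathbb D$. Then $E\bar f_m=\mathcal P_m\bar p$. Conditioning on the number of jumps gives, uniformly on $\mathbb D$,

$$\bar p(x)=P\big(x+\sigma\sqrt\Delta Z\in[1,2]\big)+o(1).$$

Thus the constant $\mathcal P_1\bar p$ tends to one. Let $m_*:=\lceil\sqrt T/\sigma\rceil$. On the first cell of $\mathbb S_{m_*}$, we have $\bar p\le P(Z\le1)+o(1)$, and $P(Z\le1)<0.85$. By Jensen's inequality, for large $T$,

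$$E\|\bar f_{m_*}-\bar f_1\|^2\ge\|\mathcal P_{m_*}\bar p-\mathcal P_1\bar p\|^2\ge\frac1{50m_*}.$$

For large $T$, we also have $E\,\overline{\operatorname{pen}}(m_*)\le(2c_1+c_2+c_4)m_*/T$.

Since $f\in\mathbb S_1$ and $\mathcal P_1\bar f_m=\bar f_1$ for all $m$, Pythagoras' theorem and the definition of $\bar m$ give

$$\|f-\bar f_{\bar m}\|^2\ge\|\bar f_{\bar m}\|^2-\|\bar f_1\|^2\ge\|\bar f_{m_*}-\bar f_1\|^2-\overline{\operatorname{pen}}(m_*).$$

Hence

$$\liminf_{T\to\infty}\sqrt T\,E\|f-\bar f_{\bar m}\|^2\ge\frac\sigma{50}-\frac{2c_1+c_2+c_4}\sigma>0.\qquad∎$$
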